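# One-bit noise shaping of every order on unweighted graphs of polynomial growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the line, one bit per sample suffices for noise shaping of arbitrary order. We prove a counterpart for connected graphs with $N$ vertices, bounded degree and polynomial volume growth, unweighted or with bounded integer weights. Let $L$ be the combinatorial Laplacian. For every fixed $k$ and all data $f$ with $\|f\|_\infty\le 1-\varepsilon$, there is $q\in\{-1,1\}^N$ such that $f-q=L^ku$ up to a constant offset of size at most $1/N$, with $\|u\|_\infty$ polylogarithmic in $N$. Apart from this offset, a single bit string is thus accurate to any prescribed polynomial order for all bandwidths up to $N/\mathrm{polylog}\,N$ at once. The same state bound holds on vertex-transitive graphs of bounded degree, and on all connected unweighted graphs of bounded degree if $1+o(1)$ bits per vertex are allowed. The proof is probabilistic and does not give an efficient algorithm.

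## 1 Introduction

Halftoning a surface and coarsely storing data on a network lead to the same problem. Real values on the vertices of a graph have to be replaced by bits, and the difference should be invisible to low-pass filters.

For sequences, this is achieved by $\Sigma\Delta$-quantization. Daubechies and DeVore (2003) constructed one-bit schemes of every order $m$, in which the error is the $m$-th difference of a state of size $e^{O(m^2)}$. Güntürk (2003) reduced the state and obtained exponential accuracy. Such schemes pass the error on to later samples, which causes difficulties on closed domains. Graf, Krahmer and Krause-Solberg (2019) reach order two on the circle after a small constant shift and ask about arbitrary order. Krahmer and Lupoli (2026) treat orders one and two on the torus.

On general graphs, Krahmer et al. (2023) analyze an iterative scheme with about $\log\log N$ bits per vertex. The closest work to ours is that of Maly and Veselovska (2026). For a given bandwidth $r$, they saturate all but $r$ entries without changing the first $r$ Fourier coefficients, and then round. With one bit, this guarantees a root-mean-square error of order $\sqrt{r/N}$ after filtering. Neither analysis yields the high-order decay known on the line.

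### 1.1 Contribution

We solve the noise-shaping equation
$$f-q=L^ku+\kappa\mathbf 1,\qquad |\kappa|\le 1/N, \tag{1.1}$$
for every fixed $k$ and $\|f\|_\infty\le1-\varepsilon$, with one bit per vertex and a polylogarithmic state $u$. The graph must be connected, have bounded degree and integer weights, and be either of polynomial growth or vertex-transitive. On a ring, (1.1) is $\Sigma\Delta$-quantization of order $2k$. The offset $\kappa$ cannot be avoided, since $\sum_i q_i\equiv N \pmod 2$. We assume neither bandlimitedness nor incoherence.

With about $(2d)^k$ quantization levels, where $d$ bounds the degrees, one can simply round $L^{-k}f$ and apply $L^k$. The difficulty is to use only two levels. Our main tool is an absorption principle, which replaces large integer corrections by bit flips in a small random set of vertices while leaving the low frequencies almost unchanged.

**Roadmap.** Section 2 collects facts on graph data. Section 3 states the main result, derives it from three tools, and compares it with earlier guarantees. Section 4 proves the absorption principle. The remaining proofs are in Appendix A.

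### 1.2 Notation

We write $e_i$ for the standard basis vectors, $\mathbf 1_A$ for the indicator of $A$, $x\mathbf 1_A$ for the restriction of $x$ to $A$, and $x(A)=\sum_{i\in A}x_i$. A vector is *ternary* if its entries lie in $\{-1,0,1\}$. A *$p$-random set* contains each vertex independently with probability $p$. Total variation distance is denoted by $\mathrm{TV}$.

We fix an integer $d\ge2$ and $\varepsilon\in(0,1)$, and put
$$n=\lceil\log_2N\rceil,\qquad \eta=e^{-n^3}.$$
Constants $C$ depend only on $d$ and $\varepsilon$ and may change from line to line. We write $a\preceq b$ for $a\le n^Cb$. Lemmas and propositions assume that $N\ge N_0(d,\varepsilon)$.

## 2 Preliminaries on graph data

**Definition 2.1.** A graph on $V=\{1,\dots,N\}$, $N\ge3$, is *admissible* if it is connected, its edge weights are positive integers, and its weighted degrees are at most $d$.

We regard weights as parallel edges. If $\nabla$ is the signed incidence matrix, the Laplacian $L=\nabla^T\nabla$ is an integer matrix with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Cauchy–Schwarz along a path gives $\lambda_2\ge N^{-2}$. We write $L^+$ for the pseudoinverse and $H=I-L/(2d)$ for the lazy random walk. The brick-wall filter $P_r$ is the projection onto the first $r$ eigenvectors.

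For $A\subset V$, let $\partial A$ be the set of edges leaving $A$, and let $A^{+t}$ be the set of vertices within distance $t$ of $A$. The largest cardinality of a ball of radius $t$ is $\beta(t)$.

The proofs use a cut-off $\lambda\in[1/N,1]$, on which no constant depends. Let $P$ be the projection onto the eigenvectors with eigenvalue at most $\lambda$, and put
$$\omega(A)=|\partial A|+\sqrt\lambda\,|A|,\qquad \|\psi\|_*=\max\{\langle\psi,x\rangle: x=Px,\ \|x\|_1\le1\}.$$
Note that $\omega(A)\ge1$ for $A\ne\emptyset$.

**Definition 2.2.** A set $S$ is *$K$-thin* if $|S\cap A|\le K\omega(A)$ for all $A\subset V$. We then also say that $S$ has thinness $K$.

The following two lemmas are proved in Appendix A.1.

**Lemma 2.3.** *On an admissible graph the following hold.*

1. *If $x=Px$, then $\|Lx\|_1\preceq\lambda\|x\|_1$ and $\|\nabla x\|_1\preceq\sqrt\lambda\|x\|_1$.*
2. *If $Px=0$, then $\|L^+x\|_\infty\le n\lambda^{-1}\|x\|_\infty$.*
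3. *For all $x$ and integers $t\ge1$, we have $\|LH^tx\|_\infty\le 2d\,t^{-1/2}\|x\|_\infty$.*
4. *The principal submatrices of $P$ satisfy $\log\det(I+\eta^{-2}P[A])\preceq\omega(A)$.*

**Lemma 2.4.** *Let $S$ be $K$-thin.*

1. *If $\psi$ is supported in $S$, then $\|\psi\|_*\preceq K\sqrt\lambda\,\|\psi\|_\infty$.*
2. *The set $S^{+t}$ is $d\beta(t)^2K$-thin.*
3. *Let $\zeta$ have independent centered entries in $[-1,1]$. With probability at least $1-N^{-5}$, we have $|\zeta(A)|\le C\sqrt{n|A|\omega(A)}$ for all $A$, and $\|\zeta\|_*\preceq\lambda^{1/4}$.*

## 3 Quantizing graph data to every order

### 3.1 Noise shaping by absorption

**Theorem 3.1.** *There is $C=C(d,\varepsilon)$ with the following property. Let the graph be admissible, let $k\ge1$, and let $\|f\|_\infty\le1-\varepsilon$.*

**(a)** *Equation (1.1) has a solution with $q\in\{-1,1\}^N$ and*
$$\|u\|_\infty\le\big(2^kn\,\beta(n^C)\big)^{Ck}.$$

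**(b)** *If the graph is vertex-transitive, it has a solution with $q\in\{-1,1\}^N$ and $\|u\|_\infty\le(2^kn)^{Ck}$.*

**(c)** *On every admissible graph, it has a solution with $\|u\|_\infty\le(2^kn)^{Ck}$ in which $q_i=\pm1$ outside a set $E$. This set does not depend on $f$ and has at most $N/(2^kn)^2$ elements. On $E$, the entries of $q$ are odd integers of modulus at most $(2^kn)^C$.*

The vector in (c) takes $(1+O(1/\log N))N$ bits to store. Under polynomial growth, $\beta(n^C)$ is polylogarithmic, and (a) gives the following.

**Corollary 3.2.** *Assume in addition that $\beta(t)\le(2t)^D$ for all $t\ge1$. Then (1.1) has a solution with $q\in\{-1,1\}^N$ and $\|u\|_\infty\le(2^kn)^{Ck}$, where $C=C(d,\varepsilon,D)$. Simultaneously for all $1\le r\le N$,*
$$\frac{\|P_r(f-q)-\kappa\mathbf 1\|_2}{\sqrt N}\le\Big((2^kn)^C\,(r/N)^{1/D}\Big)^k. \tag{3.1}$$

**Remark 3.3.** The same bits serve every filter $h(L)$, since
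$$\|h(L)(f-\kappa\mathbf 1-q)\|_2\le\max_i\lambda_i^k|h(\lambda_i)|\cdot\sqrt N\|u\|_\infty.$$
For diffusion filters, Lemma 2.3(3) gives the pointwise bound $\|H^{kt}(f-\kappa\mathbf 1-q)\|_\infty\le(2d/\sqrt t)^k\|u\|_\infty$.

The proof of Theorem 3.1 uses three tools. The first gains one power of $L$ by a sparse integer correction that avoids a given thin set. It is proved in Appendix A.2.

**Lemma 3.4.** *Let $S$ be $K$-thin with $K\ge1$, let $U$ be $p$-random, and put $\ell=K/p^2$. Assume $\sqrt\lambda\le n^{-C}/\ell$. With probability at least $1-N^{-5}$, every $\psi$ with $\psi(V)\in\mathbb Z$ and $\|\psi\|_*\le n^{-C}/\ell$ satisfies*
$$P\psi=P(z+L\psi')$$
*for some $\psi'$ with $\|\psi'\|_\infty\preceq\ell$ and some integer vector $z$ supported in $U\setminus S$ with $\|z\|_\infty\le3$.*

The other two tools turn integer corrections into bit flips. Let every vertex independently choose at most one label from a finite list, with probabilities that do not depend on the vertex. Every labelled vertex $i$ also receives an independent fair bit $b_i\in\{0,1\}$. The vertices with a given label form a *reservoir*, whose *density* is the probability of that label. Using fresh randomness, a reservoir can be split into disjoint smaller ones.

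A *move* in a reservoir $R$ is a vector $y$ supported in $R$ with $b_i+y_i\in\{0,1\}$ on $R$. We say that $R$ *absorbs* $x$ if
$$\|P(x-y)\|_2\le N^{C}\eta\quad\text{for some move $y$ in $R$.}$$
A sum of polynomially many vectors absorbed by disjoint reservoirs is absorbed by their union. This raises the exponent $C$, but we nest such sums only a bounded number of times. An *exceptional set* will always be deterministic and invariant under all automorphisms of the graph.

**Proposition 3.5.** *For every $p>0$ there is an exceptional set $S$ of thinness $\preceq1/p$ with the following property. Let $R$ be a reservoir of density $n^Cp\le1$, and let $T$ be an independent $p$-random set. With probability at least $1-N^{-20}$, $R$ absorbs every ternary vector supported in $T\setminus S$.*

**Proposition 3.6.** *For every $p>0$ and integer $1\le M\le N$ there is an exceptional set $S$ of thinness $\preceq M^3/p$ with the following property. Let $R$ be a reservoir of density $n^Cp\sqrt M\le1$, and let $\mathcal F$ be a $\sigma$-field that determines $R$ and its bits. Let $y$ be a random ternary vector whose entries, given $\mathcal F$, are independent with*
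$$\mathbb E[\,|y_i|\mid\mathcal F]\le p,\qquad |\mathbb E[y_i\mid\mathcal F]|\le p/\sqrt M .$$
*Then $R$ absorbs $My\mathbf 1_{V\setminus S}$ with probability at least $1-N^{-10}$.*

The point of Proposition 3.6 is that $My$ may have mass $pM$ per vertex, while the reservoir only needs density about $p\sqrt M$.

We will start from an independent rounding of $f$ and alternate two steps. The *sparse step* gains a power of $L$ but leaves a residual of large amplitude. The *dense step* makes that residual small in $\|\cdot\|_*$, so that the sparse step applies again.

**Proof of Theorem 3.1.** Put $K_j=(2d)^j$. The integer matrix $L^j$ has absolute row sums at most $K_j$. Its $i$-th row is supported in the ball of radius $j$ around $i$, which has at most $K_j$ vertices. By greedy coloring, $V$ splits into at most $K_j^2$ *$j$-classes*, within each of which these balls are disjoint.

*Parameters.* We choose integers $C_1,\dots,C_5$, depending only on $d$ and $\varepsilon$, in this order.

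- Put $p_j=n^{-C_1}K_j^{-4}$. For each $0\le j<k$, set aside $3K_j^3$ reservoirs for Proposition 3.5 with $p=K_jp_j$. Choose $C_1$ so that their total density is at most $\varepsilon/(4n)$. Let $S_j$ be the exceptional set.
- By Lemma 2.4(2), $S_j^{+j}$ has thinness $\preceq K_j^6$. Lemma 3.4 for this set and $p=p_j$ has $\ell\preceq K_j^{14}$. Put $\Lambda_j=n^{C_2}K_j^{14}$, with $C_2$ so large that this application returns $\|\psi'\|_\infty\le\Lambda_{j+1}$.
- Put $M_j=n^{C_3}K_j^{34}$. For each $1\le j<k$, set aside $K_j^3$ reservoirs for Proposition 3.6 with $M=M_j$ and $p=\Lambda_j/M_j$. Their total density is $\preceq K_j^3\Lambda_jM_j^{-1/2}$. Choose $C_3\ge C_2$ so that it is at most $\varepsilon/(4n)$. The exceptional set $S_j'$ is $(2^kn)^C$-thin.
- Put $t=n^{C_4}$, with $C_4$ so large that $(2d/\sqrt t)^j\le M_j^{-1/2}$ for all $j\ge1$.
- Put $\beta=\beta(2nt)$ in case (a) and $\beta=1$ in cases (b) and (c). Let $\lambda=(2^kn\beta)^{-C_5}$, with $C_5$ sufficiently large.

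If $\lambda<1/N$, take any $q\in\{-1,1\}^N$ with $|f(V)-q(V)|\le1$. Then $u=(L^+)^k(f-q)$ solves (1.1), and $\|u\|_\infty\le2N^{2k+1/2}\le\lambda^{-4k}$. So assume $\lambda\ge1/N$. For large $C_5$ this forces $N\ge N_0$, $k\le n$ and $K_k^3\le M_k\le N$. The reservoirs then have total density $\sigma\le\varepsilon/2$.

*Initial rounding.* Choose $|\kappa|\le1/N$ so that $g=(\mathbf 1+f-\kappa\mathbf 1)/2$ has an integer sum. Its entries lie in $[\varepsilon/4,1-\varepsilon/4]$. Draw the reservoirs and their bits, and give each unlabelled vertex a bit $b_i$ with mean $(g_i-\sigma/2)/(1-\sigma)$. Then $b$ has independent entries with mean $g$. By Lemma 2.4(3), $\psi_0=g-b$ satisfies $\|\psi_0\|_*\preceq\lambda^{1/4}$. Put $\bar\psi_0=\psi_0$ and $w_0=0$.

*Dense step, $1\le j<k$.* We are given $\psi_j$ with $\|\psi_j\|_\infty\le\Lambda_j$. Let $X=(S_j')^{+j(t+1)}$ in case (a) and $X=\emptyset$ otherwise, and put
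$$\phi=H^{jt}(\psi_j\mathbf 1_{V\setminus X}).$$
By Lemma 2.3(3),
$$\|\phi\|_\infty\le\Lambda_j,\qquad\|L^j\phi\|_\infty\le\Lambda_jM_j^{-1/2}. \tag{3.2}$$
Lemma 2.4(1) and (2) bound $\|\psi_j\mathbf 1_X\|_*$. For $x=Px$, Lemma 2.3(1) gives $\|(I-H^{jt})x\|_1\le jt\|Lx\|_1\preceq jt\lambda\|x\|_1$. Together these yield
$$\|\psi_j-\phi\|_*\le(2^kn\beta)^C\sqrt\lambda.$$

Given all previous choices, draw $w_j$ with independent entries. Its $i$-th entry is $\operatorname{sign}\phi_i$ with probability $|\phi_i|/M_j$, and zero otherwise. Lemma 2.4(3) gives $\|M_jw_j-\phi\|_*\preceq M_j\lambda^{1/4}$. Let $\bar\psi_j$ be $\psi_j-M_jw_j$ minus its mean. Since $P\mathbf 1=\mathbf 1$, removing the mean at most doubles $\|\cdot\|_*$. Hence
$$\|\bar\psi_j\|_*\le(2^kn\beta)^C\lambda^{1/4}, \tag{3.3}$$
with $C$ independent of $C_5$.

Put $y=L^jw_j$ and $p=\Lambda_j/M_j$. By (3.2), conditionally on the choices preceding $w_j$,
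$$|y_i|\le K_j,\qquad\mathbb E|y_i|\le K_jp,\qquad|\mathbb Ey_i|\le p/\sqrt{M_j}.$$
The entries of $y$ within a $j$-class are independent. At each vertex $i$, distribute the $|y_i|$ signed units over $|y_i|$ distinct slots, chosen uniformly among $K_j$ slots. This writes $y$ as a sum of at most $K_j^3$ ternary vectors, one for each class and slot. Each satisfies the hypotheses of Proposition 3.6. Thus the restriction of $M_jL^jw_j$ to $V\setminus S_j'$ is absorbed.

In case (a), $w_j$ vanishes on $(S'_j)^{+j}$, so this restriction is the whole vector.

*Sparse step, $0\le j<k$.* Draw a fresh $p_j$-random set $U$. The vector $\bar\psi_j$ has an integer sum and satisfies (3.3). For large $C_5$, Lemma 3.4 therefore gives
$$P\bar\psi_j=P(z_j+L\psi_{j+1}),\qquad\|\psi_{j+1}\|_\infty\le\Lambda_{j+1},$$
with $z_j$ supported in $U\setminus S_j^{+j}$. The integer vector $L^jz_j$ is supported in $U^{+j}\setminus S_j$ and is bounded by $3K_j$.

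Within a $j$-class, the events $i\in U^{+j}$ are independent and have probability at most $K_jp_j$. On that class, $L^jz_j$ is thus a sum of $3K_j$ ternary vectors supported in a $K_jp_j$-random set independent of the reservoirs. By Proposition 3.5, $L^jz_j$ is absorbed.

*Conclusion.* The failure probabilities add up to less than one, so we may fix an outcome in which all steps succeed. For each $j$,
$$PL^j\psi_j=P\big(M_jL^jw_j+L^jz_j+L^{j+1}\psi_{j+1}\big). \tag{3.4}$$
Let $y$ be the sum of all absorbing moves, so that $b+y\in\{0,1\}^N$. Put
$$x=b+y+\sum_{1\le j<k}M_j(L^jw_j)\mathbf 1_{S_j'},\qquad E=\bigcup_jS_j'.$$
In case (a), the sum over $j$ vanishes. In all cases $\|x\|_\infty\le(2^kn)^C$, and thinness with $A=V$ gives
$$|E|\le(2^kn)^C\sqrt\lambda\,N\le N/(2^kn)^2.$$
In case (b), $E$ is a proper subset of $V$ that is invariant under all automorphisms, so it is empty.

Let $e=g-x-L^k\psi_k$. Summing (3.4) gives $\|Pe\|_2\le N^C\eta$. The number $e(V)$ is an integer of modulus at most $\sqrt N\|Pe\|_2<1$, so it is zero. Therefore
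$$q=2x-\mathbf 1,\qquad u=2\psi_k+2(L^+)^ke$$
solve (1.1). Since $k\le n$, we have $\|(L^+)^kPe\|_\infty\le N^{2k+C}\eta\le1$. Lemma 2.3(2) gives
$$\|(L^+)^k(I-P)e\|_\infty\le(n/\lambda)^k(\|e\|_\infty+1).$$
As $\|\psi_k\|_\infty$ and $\|e\|_\infty$ are at most $(2^kn)^C$, the bounds on $u$ follow. ∎

**Proof of Corollary 3.2.** The bound on $u$ is immediate from Theorem 3.1(a). By Remark 3.3, it remains to show that $\lambda_r\le Cn(r/N)^{1/D}$. We may assume $\rho=\lfloor(N/r)^{1/D}/8\rfloor\ge n$, since $\lambda_r\le 2d$.

As $\beta(4\rho)\le N/r$, there are $r$ vertices at mutual distances greater than $4\rho$. Around each of them, some ball $A$ of radius less than $\rho$ satisfies $|A^{+1}|\le N^{1/\rho}|A|$, and hence $|\partial A|\le Cn|A|/\rho$. These balls are disjoint and not adjacent. The min-max principle, applied to the span of their indicators, proves the claim. ∎

### 3.2 Comparison with existing noise-shaping methods

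Maly and Veselovska (2026) bound the relative error for $r$-bandlimited data with $\|f\|_\infty=1$ by $C\mu r/\sqrt N$, where $\mu\ge1$ is the incoherence of the band. This bound is informative only for $r$ below $\sqrt N$, and the bits depend on $r$. The bound of Krahmer et al. (2023) has the same powers of $r$ and $N$, up to logarithms.

Under the assumptions of Corollary 3.2, fix any exponent $m$ and take $k\ge2Dm$. Then the right-hand side of (3.1) is at most $(r/N)^m$ for all $r\le N/\mathrm{polylog}\,N$, with one and the same $q$. In particular, for any fixed $\gamma>0$ and $m$, one can make the total root-mean-square error at most $1/N+N^{-m}$ for all $r\le N^{1-\gamma}$ once $N$ is large. The term $1/N$ is necessary already for constant data.

The factor $e^{O(k^2)}$ in the state bound is of the same form as in Daubechies and DeVore (2003). Integrality of the weights, which plays no visible role on the line, cannot be dropped.

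**Proposition 3.7.** *There are a path with real weights $1+O(1/N)$ and data with $\|f\|_\infty\le1/N$ such that every solution of (1.1) with $q\in\mathbb Z^N$ has $\|u\|_\infty\ge\frac14\pi^{-2k}N^{2k-4}$.*

**Proof.** Let $x_i=\cos(\pi(i-\frac12)/N)$ and $\alpha=2-2\cos(\pi/N)\in[4/N^2,\pi^2/N^2]$. For $i<N$,
$$x_i-x_{i+1}=\alpha\sum_{l\le i}x_l\ge2/N^2.$$
Round $N^3x$ to a nearest integer vector $m$ with $m_{N+1-i}=-m_i$. Give the edge $\{i,i+1\}$ the weight
$$\frac{\alpha\sum_{l\le i}m_l}{m_i-m_{i+1}}.$$
Numerator and denominator both equal $N^3(x_i-x_{i+1})+O(1)$, so this weight is $1+O(1/N)$. By construction, $Lm=\alpha m$ and $m(V)=0$.

For $f=m/(2\|m\|_2^2)$, the number $\langle f-q,m\rangle=\alpha^k\langle u,m\rangle$ lies in $\frac12+\mathbb Z$. Since $\|m\|_1\le2N^4$, the claim follows. ∎

## 4 Absorbing integer vectors

We now prove Propositions 3.5 and 3.6. Setting aside a random structure that later removes a leftover is the absorbing method of Rödl, Ruciński and Szemerédi (2006). Our absorbers are nearly translation-invariant densities. Such densities also underlie the work of Guo, Fang and Lu (2026) and Karingula and Lovett (2026) on vector balancing. Here they must be supported near actual subset sums of the vectors $v_i=Pe_i$.

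Call a reservoir $R$ a *$\delta$-absorber off $S$* if there is a probability density $\nu$ on the range of $P$ with these two properties.

- **(A1)** For every $i\notin S$, the translate $\nu+v_i$ satisfies $\mathrm{TV}(\nu,\nu+v_i)\le\delta$.
- **(A2)** If $\nu(a),\nu(a')>0$, then $\|a-a'-Py\|_2\le N^2\eta$ for some move $y$ in $R$.

This property depends only on $R$ and its bits, and we fix $\nu$ as a function of them.

**Lemma 4.1.** *For $0<\sigma\le1$ and $1/N\le\delta\le1$, there is an exceptional set $S$ of thinness $\preceq1/(\sigma\delta^2)$ such that a reservoir of density $\sigma$ is a $\delta$-absorber off $S$ with probability at least $1-N^{-30}$.*

**Proof.** For $R\subset V$, let
$$Y_R=\sum_{i\in R}\xi_iv_i+\eta Z,\qquad\tau_i(R)=\mathrm{TV}(Y_R,Y_R+v_i).$$
Here the $\xi_i$ are fair bits and $Z$ is standard Gaussian on the range of $P$, all independent. Convolution does not increase total variation, so $\tau_i$ is nonincreasing in $R$. Put $J=40n$ and $\sigma'=\sigma/(2J)$. For a $\sigma'$-random set $R$, define
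$$S=\{i:\mathbb E\tau_i(R)>\delta/8\}.$$
This set is deterministic and invariant under automorphisms.

*Thinness.* Fix $A$, put $R_{<i}=R\cap A\cap\{1,\dots,i-1\}$, and let $\mathsf h$ denote differential entropy. The increment
$$\Delta_i=\mathsf h(Y_{R_{<i}\cup\{i\}})-\mathsf h(Y_{R_{<i}})$$
is the Jensen–Shannon divergence between $Y_{R_{<i}}$ and $Y_{R_{<i}}+v_i$. Pinsker's inequality gives $\Delta_i\ge\frac12\tau_i(R_{<i})^2\ge\frac12\tau_i(R)^2$. Moreover, $\Delta_i$ is independent of the event $i\in R$. Since Gaussians maximize entropy for a given covariance,
$$\frac{\sigma'\delta^2}{128}|S\cap A|\le\mathbb E\sum_{i\in R\cap A}\Delta_i=\mathbb E\,\mathsf h(Y_{R\cap A})-\mathsf h(\eta Z)\le\tfrac12\log\det(I+\eta^{-2}P[A]).$$
Lemma 2.3(4) gives the asserted thinness.

*The density.* Split the reservoir into $J$ pairs $R_m,R_m'$ of reservoirs of density $\sigma'$. With independent standard Gaussians, put
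$$Y_m=P(b\mathbf 1_{R_m})+\eta Z_m,\qquad Y_m'=P(b\mathbf 1_{R_m'})+\eta Z_m'.$$
Let $\nu_m$ be the conditional density of $Y_m$ given the sets and the sum $Y_m+Y_m'$. Given the sets, the $\nu_m$ are independent, and
$$\mathbb E\,\mathrm{TV}(\nu_m,\nu_m+v_i)=\mathrm{TV}\big((Y_m,Y_m'),(Y_m+v_i,Y_m'-v_i)\big)\le\tau_i(R_m)+\tau_i(R_m').$$

The membership indicators of disjoint reservoirs are negatively associated. Thus, for nonnegative nonincreasing functions of disjoint groups of them, the expectation of the product is at most the product of the expectations (Joag-Dev and Proschan, 1983). For $i\notin S$, this gives
$$\mathbb E\prod_{m\le J}\mathrm{TV}(\nu_m,\nu_m+v_i)\le(\delta/4)^J.$$
Except with probability $N2^{-J}$, every $i\notin S$ therefore has an index $m$ with $\mathrm{TV}(\nu_m,\nu_m+v_i)\le\delta/2$.

Let $\Omega_m$ consist of the points $a$ such that $a$ is within $N\eta$ of $P\{0,1\}^{R_m}$ and $Y_m+Y_m'-a$ is within $N\eta$ of $P\{0,1\}^{R_m'}$. We have $\mathbb E\nu_m(\Omega_m^c)\le2\Pr(\|Z\|_2>N)\le e^{-2N}$. Except with probability $2Je^{-N}$, all $m$ satisfy $\nu_m(\Omega_m^c)\le e^{-N}$ and $\|Z_m\|_2,\|Z_m'\|_2\le N$.

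Condition each $\nu_m$ on $\Omega_m$, and let $\nu$ be the convolution of the resulting densities. Property (A1) follows from $\delta/2+2e^{-N}\le\delta$. For $a,a'\in\Omega_m$, the identity
$$a-a'=a+(Y_m+Y_m'-a')-(Y_m+Y_m')$$
shows that $a-a'$ is within $4N\eta$ of the image of a move in $R_m\cup R_m'$. Summing over $m$ gives (A2). ∎

The next lemma confines a random walk by discarding a few of its steps, as in Smirnov and Vershynin (2026).

**Lemma 4.2.** *Let $R$ be a $\delta$-absorber off $S$, let $A\cap S=\emptyset$, and let $m\ge1$ be an integer. There is a randomized rule that turns any $\theta\in\{-1,1\}^A$ into a vector $\chi$, by setting some entries to zero, such that $R$ absorbs both $m\chi$ and $-m\chi$. For uniformly random $\theta$, each entry is set to zero with probability at most $m\delta$.*

*For two such absorbers, the same holds with probability at most $2m\delta$, and each of the two absorbs $\pm m\chi$.*

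**Proof.** Start at $a\sim\nu$ and go through $i\in A$. Propose $a'=a+m\theta_iv_i$, and accept it with probability $\min\{1,\nu(a')/\nu(a)\}$. Put $\chi_i=\theta_i$ if it is accepted and $\chi_i=0$ otherwise. The first and last points have positive density and differ by $mP\chi$, so (A2) applies.

For uniform $\theta$, every step is a Metropolis step with a symmetric proposal and preserves $\nu$. Its rejection probability is $\mathrm{TV}(\nu,\nu+mv_i)\le m\delta$. For two absorbers, use the product density and the vectors $(v_i,v_i)$. ∎

Lemma 4.2 absorbs signed sums if we may choose the signs. To absorb a prescribed set, we compress it to a short fingerprint by repeated halving. We then exchange it for a set with the same fingerprint that lies mostly in a reservoir. The exchange uses the double sampling idea of Vapnik and Chervonenkis (1971), in a form close to the spread lemma of Alweiss, Lovett, Wu and Zhang (2021).

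**Proof of Proposition 3.5.** Let $h$ be minimal with $2^h\ge30n$, and put $\delta=2^{-h-2}$. Take $S$ from Lemma 4.1 with $\sigma=p$. A *bank* consists of $h(n+1)$ pairs of reservoirs of density $p$. We use $4(n+1)$ banks. Except with probability $N^{-25}$, all their members are $\delta$-absorbers off $S$.

*Fingerprints.* Fix a bank, a set $A$ disjoint from $S$, and $0\le l<h$. By Lemma 4.2, one pair provides signs $\chi$ on at least half of $A$ such that each member of the pair absorbs $\pm2^l\chi$. Repeating this on the unsigned part, $n+1$ pairs provide signs $\chi$ on all of $A$. After changing the overall sign if necessary,
$$\mathbf 1_A=\chi+2\cdot\mathbf 1_{A'},\qquad|A'|\le|A|/2.$$
Iterating for $l=0,\dots,h-1$ assigns to $A$ a *fingerprint* $A^*$ with $|A^*|\le2^{-h}|A|$. We fix this assignment as a function of the bank.

The vectors $\pm(\mathbf 1_A-2^h\mathbf 1_{A^*})$ are absorbed by the union of the first members of the pairs, and also by the union of the second members. Consequently:

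- the bank absorbs $\pm(\mathbf 1_A-\mathbf 1_B)$ whenever $A^*=B^*$;
- the bank absorbs $\pm\mathbf 1_A$ whenever $|A|<2^h$.

Sets of size $s$ have at most $(N+1)^{s/2^h}\le2^s$ different fingerprints.

*Exchange.* A *system* consists of $n+1$ rounds, each with its own bank and its own reservoir $W$ of density $128p$. Condition on the banks of one system, including their bits. Let $V'$ be the set of vertices outside these banks and outside $S$.

Fix a round. Let $W_0=\{i\in W:b_i=0\}$ and $Q=(T\cup W_0)\cap V'$. Each vertex of $V'$ lies in $W_0$ with probability at least $64p$. Hence, conditionally on $Q$, the events $i\notin W_0$ for $i\in Q$ are independent and have probability at most $1/64$.

For each size $s\ge2^h$ and each fingerprint attained by an $s$-element subset of $Q$, choose one such subset $B$, using only $Q$ and the bank. Then
$$\Pr\big(|B\setminus W_0|\ge s/2\mid Q\big)\le2^s\,64^{-s/2}=4^{-s}.$$
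Except with probability $\sum_{s\ge2^h}2^{-s}\le2N^{-30}$, every chosen set satisfies $|B\setminus W_0|<|B|/2$. Assume this in all rounds.

Now let $A\subset T\cap V'$ be arbitrary. If $|A|<2^h$, the current bank absorbs $\mathbf 1_A$. Otherwise, let $B$ be the chosen set with the size and fingerprint of $A$, and write
$$\mathbf 1_A=(\mathbf 1_A-\mathbf 1_B)+\mathbf 1_{B\cap W_0}+\mathbf 1_{B\setminus W_0}.$$
The first term is absorbed by the bank, and the second is a move in $W$. The third is the indicator of a subset of $T\cap V'$ of less than half the size, which we pass to the next round. After $n+1$ rounds nothing remains. Thus the system absorbs $\mathbf 1_A$ for every $A\subset T\cap V'$.

Two systems have disjoint banks, so their sets $V'$ cover $V\setminus S$. Together they absorb $\mathbf 1_A$ for every $A\subset T\setminus S$. Two further systems, using the vertices of $W$ with bit $1$, absorb every $-\mathbf 1_A$. The total density is $\preceq p$, and the total failure probability is at most $N^{-20}$. ∎

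**Proof of Proposition 3.6.** Put $J=Mn$. Let $S$ be the union of three exceptional sets: those of Proposition 3.5 for $p$ and for $p/\sqrt M$, and that of Lemma 4.1 for $\sigma=p/J$ and $\delta=1/M$. Its thinness is $\preceq M^3/p$. We may assume that $y$ vanishes on $S$. We split $R$ into the reservoirs used below and include this splitting in $\mathcal F$.

Suppose that, given $\mathcal F$, the entry $y_i$ takes its more likely sign with probability $a$ and the other sign with probability $a'$. When the more likely sign occurs, assign it to $y''_i$ with probability $(a-a')/a$. Put $y'=y-y''$. Given $\mathcal F$, the entries of $y'$ are independent and symmetric, and those of $y''$ are independent and nonzero with probability at most $p/\sqrt M$.

By adding random vertices, the supports of $y'$ and $y''$ can be enlarged to a $p$-random set and a $p/\sqrt M$-random set, each independent of $\mathcal F$. By Proposition 3.5, $My''$ is absorbed by $M$ reservoirs of total density $\preceq p\sqrt M$.

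Now condition on $\mathcal F$ and on the support $A$ of $y'$. Then $\theta=y'|_A$ is uniform on $\{-1,1\}^A$. Take $J$ reservoirs of density $p/J$, which are $1/M$-absorbers off $S$ except with probability $JN^{-30}$. Put $\rho=1/n$. Given $\theta$, draw sign vectors $\theta^{(1)},\dots,\theta^{(J)}$ with independent entries and mean $\rho\theta$. Apply Lemma 4.2 with $m=1$ to $\theta^{(l)}$ and the $l$-th absorber, independently for each $l$, and call the result $\chi^{(l)}$.

Let $F_{l,i}(\theta')$ be the probability that the $l$-th rule sets entry $i$ to zero on input $\theta'$. Then $0\le F_{l,i}\le1$, and its mean under the uniform measure is at most $1/M$. Write
$$(\mathcal N_\rho F)(\theta)=\mathbb E[F(\theta^{(l)})\mid\theta].$$
Bonami's hypercontractive inequality states that $\|\mathcal N_\rho F\|_{L^{1+\rho^{-2}}}\le\|F\|_{L^2}$ (see O'Donnell, 2014, Chapter 9). By Markov's inequality,
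$$\Pr\big(\mathcal N_\rho F_{l,i}(\theta)>2M^{-1/2}\big)\le2^{-n^2}.$$
Except with probability $JN2^{-n^2}$, we therefore have
$$\big|\mathbb E[\chi_i^{(l)}\mid\theta]-\rho\theta_i\big|\le2M^{-1/2}\quad\text{for all }l,i.$$
The vectors $\chi^{(l)}$ are independent given $\theta$, and $J\rho=M$. Hoeffding's inequality now yields, except with probability $N^{-20}$,
$$\Big\|My'-\sum_{l\le J}\chi^{(l)}\Big\|_\infty\le Cn\sqrt M.$$

The sum of the $\chi^{(l)}$ is absorbed by the $J$ absorbers. The remainder is a sum of at most $Cn\sqrt M$ ternary vectors supported in $A$. By Proposition 3.5, it is absorbed by reservoirs of total density $\preceq p\sqrt M$. The failure probabilities add up to less than $N^{-10}$. ∎

## 5 Discussion

On admissible graphs of polynomial growth, one bit per vertex permits noise shaping of every order with a polylogarithmic state. No translation structure or incoherence is needed. What matters is the arithmetic of the Laplacian: by Proposition 3.7, changing the weights of a path by $O(1/N)$ can destroy the conclusion.

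**Limitations.** Theorem 3.1 is an existence result with large constants, whereas single-shot noise shaping is efficient and allows $\|f\|_\infty=1$. We use the combinatorial Laplacian, so the normalized Laplacian of Maly and Veselovska (2026) is covered only for regular graphs. We do not know whether the state can be bounded independently of $N$. For graphs of exponential growth that are not vertex-transitive, part (a) may be trivial, and we do not know whether the set $E$ in part (c) can be removed.

## A Supplementary material

### A.1 Proofs of Lemmas 2.3 and 2.4

**Proof of Lemma 2.3.** (1) Let $x=Px$ with $\|x\|_1=1$, and let $\|w\|_\infty\le1$. The function $F(s)=\langle w,e^{-sL/\lambda}x\rangle$ is bounded by $1$ on $[0,1]$, and its $m$-th Taylor coefficient has modulus at most $\sqrt N/m!$. Its Taylor polynomial of degree $n$ is therefore bounded by $2$ on $[0,1]$. Markov's inequality for polynomials gives $|F'(0)|\le4n^2$. Hence $\|Lx\|_1\le4n^2\lambda$.

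For the gradient we use an entropy estimate in the spirit of Benjamini et al. (2015). The vector $\pi=(I+L/\lambda)^{-1}e_i$ is a probability vector with $L\pi=\lambda(e_i-\pi)$. Put $\tilde\pi=\pi+\mathbf 1/N$. Cauchy–Schwarz and the inequality $(a-b)^2/(a+b)\le(a-b)\log(a/b)$ give
$$\|\nabla\pi\|_1^2\le2d\,\langle L\pi,\log\tilde\pi\rangle\le2d\lambda\log(N+1).$$
Now write $x=(I+L/\lambda)^{-1}(x+Lx/\lambda)$ and use the first bound.

(2) We have $L^+x=\int_0^\infty e^{-sL}x\,ds$ and $\|e^{-sL}x\|_\infty\le\min\{1,\sqrt Ne^{-s\lambda}\}\|x\|_\infty$. The integral of this minimum is $(1+\frac12\log N)/\lambda\le n/\lambda$.

(3) The matrix $H_0=I-L/d$ is stochastic, and $LH^t=d\,2^{-t}(I-H_0)(I+H_0)^t$. The absolute values of the coefficients of this polynomial in $H_0$ sum to $2d\,2^{-t}\max_i\binom ti\le2d/\sqrt t$.

(4) We first count small eigenvalues of a connected graph with $a$ vertices. Walk around a spanning tree, using each edge twice, and mark every $h$-th position. If $x$ vanishes at the at most $1+2a/h$ marked vertices, Cauchy–Schwarz on each segment gives $\|x\|_2^2\le2h^2\|\nabla x\|_2^2$. It follows that at most $1+Ca\sqrt\alpha$ eigenvalues are smaller than $\alpha$, for every $\alpha>0$.

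Let $A\neq\emptyset$, $m=4n^3$ and $F(s)=(1+s/(m\lambda))^{-m}$. Then $P\le 3F(L)$ as quadratic forms, and $3F(s)\le\eta^2/N$ for $s\ge m\lambda$. Deleting the edges of $\partial A$ changes the resolvent by a matrix of rank at most $|\partial A|$. Hence $F(L)[A]$ and $F(L_A)$ differ by a matrix of rank at most $m|\partial A|$, where $L_A$ is the Laplacian of the induced subgraph.

This subgraph has at most $\omega(A)$ components. The number of eigenvalues of $P[A]$ exceeding $\eta^2/N$ is therefore at most
$$m|\partial A|+\omega(A)+C|A|\sqrt{m\lambda}\preceq\omega(A).$$
Each contributes at most $3n^3$ to the logarithm of the determinant. All other eigenvalues together contribute at most $1$. ∎

**Proof of Lemma 2.4.** Suppose that $|\psi(A)|\le K'\omega(A)$ for all $A$. Integrating over the level sets of the positive and negative parts of $x$ gives
$$|\langle\psi,x\rangle|\le K'\big(\|\nabla x\|_1+\sqrt\lambda\|x\|_1\big).$$
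By Lemma 2.3(1), $\|\psi\|_*\preceq K'\sqrt\lambda$. This proves (1).

For (2), note that $|S^{+t}\cap A|\le\beta(t)|S\cap A^{+t}|$ and $|A^{+t}|\le\beta(t)|A|$. The inner endpoint of an edge of $\partial A^{+t}$ is within distance $t$ of the inner endpoint of an edge of $\partial A$. Thus $\omega(A^{+t})\le d\beta(t)\omega(A)$.

For (3), a set is determined by its boundary up to complementation. So at most $2(dN)^s$ sets have $|\partial A|=s$, and the nonempty ones satisfy $\omega(A)\ge\max\{1,s\}$. Hoeffding's inequality and a union bound give the first assertion. Since $|A|\le\omega(A)/\sqrt\lambda$, the first paragraph applies with $K'=C\sqrt n\,\lambda^{-1/4}$. ∎

### A.2 Proof of Lemma 3.4

We use two facts about a matrix $B$ with $N$ rows. Let $\operatorname{herdisc}B$ be the maximum, over sets of columns, of the least $\ell_\infty$-norm of a signed sum of these columns. Let $\gamma_2(B)$ be the minimum, over factorizations $B=XY$, of the largest Euclidean row norm of $X$ times the largest Euclidean column norm of $Y$.

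- The function $\gamma_2$ is a norm, $\gamma_2(B)\le Cn\operatorname{herdisc}B$, and $\operatorname{herdisc}B\le C\sqrt n\,\gamma_2(B)$ (Matoušek, Nikolov and Talwar, 2014).
- Every real vector $F$ has an integer rounding $F'$ with $\|F-F'\|_\infty\le1$ and $\|B(F-F')\|_\infty\le2\operatorname{herdisc}B$ (Lovász, Spencer and Vesztergombi, 1986).

*Sampling.* Put $U'=U\setminus S$. Lemma 2.4(3), applied to $\mathbf 1_U-p\mathbf 1$, gives $|U\cap A|\ge p|A|/2-Cn\omega(A)/p$ for all $A$. Hence
$$|A|\preceq\ell\big(|U'\cap A|+\omega(A)\big)\quad\text{for all }A. \tag{A.1}$$
For $x=Px$, integrate (A.1) over the level sets of $|x|$ and apply Lemma 2.3(1). This gives $\|x\|_1\preceq\ell\|x\mathbf 1_{U'}\|_1+\ell\sqrt\lambda\|x\|_1$. By the assumption on $\lambda$, we obtain $\|x\|_1\preceq\ell\|x\mathbf 1_{U'}\|_1$.

By the Hahn–Banach theorem, there is $\tilde\psi$ supported in $U'$ with $P\tilde\psi=P\psi$ and $\|\tilde\psi\|_\infty\preceq\ell\|\psi\|_*$. In particular, $\|\tilde\psi\|_\infty\le1$ and $\tilde\psi(V)=\psi(V)\in\mathbb Z$.

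*Ordering.* By (A.1), a ball $A$ that misses $U'$ satisfies $|A|\preceq\ell|\partial A|$. The next larger ball is then larger by a factor of at least $1+1/(n^C\ell)$. So every vertex is within a distance $\rho\preceq\ell$ of $U'$.

Joining points of $U'$ at distance at most $2\rho+1$ gives a connected graph. The vertices of any connected graph can be ordered so that consecutive ones are at distance at most three (Sekanina, 1960). We can therefore list $U'$ as $a_1,\dots,a_m$, with consecutive distances $\preceq\ell$ in the original graph.

Let the $l$-th column of $\Phi$ be the unit flow along a shortest path from $a_l$ to $a_{l+1}$, so that $\nabla^T\Phi_l=e_{a_l}-e_{a_{l+1}}$. With $F_l=\sum_{i\le l}\tilde\psi_{a_i}$ for $l<m$, we have
$$\tilde\psi=\nabla^T\Phi F+\tilde\psi(V)\,e_{a_m}.$$

*Rounding.* Fix a root $o$. Let $\Gamma$ be the matrix whose $i$-th row is the unit current $\nabla L^+(e_i-e_o)$. Then $L\Gamma=\nabla^T$. By Kirchhoff's theorem, this current is the average, over all spanning trees, of the unit flow along the tree path from $i$ to $o$ (Lyons and Peres, 2016, Chapter 4).

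Thus $\Gamma$ is an average of path matrices of rooted trees. Each of these has hereditary discrepancy at most one, because any set of tree edges can be signed alternately along the paths from the root. Hence $\gamma_2(\Gamma)\le Cn$. The columns of $\Phi$ have $\ell_1$-norm $\preceq\ell$, so $\gamma_2(\Gamma\Phi)\preceq\ell$ and $\operatorname{herdisc}(\Gamma\Phi)\preceq\ell$.

Let $F'$ be a rounding of $F$ for the matrix $\Gamma\Phi$, and put
$$z=\nabla^T\Phi F'+\tilde\psi(V)\,e_{a_m},\qquad\psi'=\Gamma\Phi(F-F').$$
Then $z$ is an integer vector supported in $U'$ with $\|z-\tilde\psi\|_\infty\le2$. Moreover, $\tilde\psi=z+L\psi'$ and $\|\psi'\|_\infty\preceq\ell$. ∎
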